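\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Perm}{\mathrm{Perm}}
\newcommand{\pre}{\mathrm{prec}}
\newcommand{\dec}{\mathrm{dec}}

\title{A Dichotomy for Permutation Problems\\ with Noisy Pairwise Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bampis et al.\ (ICML 2025) showed that certain NP-hard permutation problems can be solved exactly in polynomial time, given noisy predictions of the relative order of pairs in an optimal solution. We determine exactly which problems have this property among all ordering CSPs, all graph layout problems with piecewise polynomial edge costs, and all piecewise polynomial problems of fixed arity that allow precedence constraints. The criterion is whether two swaps of neighbouring elements, made far apart, can interact in the objective. If they cannot, predictions of accuracy $51\%$ suffice. If they can, predictions of accuracy $1-n^{-0.99}$ do not suffice, unless $\mathrm{NP}=\mathrm{RP}$. The exponent $0.99$ can be replaced by any constant below $1$, and by no constant above $1$. We also show that every layout problem on the hard side with nonnegative costs has a polynomial time approximation scheme at accuracy $51\%$.
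\end{abstract}

\section{Introduction}

A learning-augmented algorithm receives its input together with unreliable predictions, and should profit from them when they carry information~\cite{LV}. For an NP-hard problem, the natural object to predict is an optimal solution. The basic question is then how accurate the predictions must be to remove the hardness.

Most known answers concern approximation. Cohen-Addad et al.~\cite{CDGLP} and Ghoshal et al.~\cite{GMM} improved the approximation guarantees for \textsc{MaxCut} using labels that are slightly better than random, and Eli\'a\v{s} et al.~\cite{EGPV} studied the conversion of predicted edges into short tours. Belova et al.~\cite{BDS} used noisy labels to speed up exponential time algorithms.

Bampis, Escoffier, Fotakis, Patsilinakos and Xefteris~\cite{BEFPX} found a much stronger effect for problems whose solutions are permutations. Their predictor reports, for each pair of elements, which one comes first in a fixed optimal solution, and each answer is independently correct with probability at least $1/2+\epsilon$. Using the noisy sorting algorithm of Braverman and Mossel~\cite{BM}, they obtained \emph{exact} polynomial time algorithms for objectives that are \emph{decomposable} or \emph{$c$-local}. These include Maximum Acyclic Subgraph, Minimum Linear Arrangement and the Traveling Salesperson Problem (TSP).

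How far does this effect extend? The two conditions of~\cite{BEFPX} are sufficient ones, and we know of no published hardness result in their prediction model. The lower bounds of~\cite{BEFPX}, and a later one for parallel machine scheduling~\cite{BEFMX}, concern an algorithm that is only told the position of each element up to a small \emph{adversarial} error. Independent random errors can leave far more information. In the Boolean setting, Ghoshal et al.~\cite{GMM} proved hardness of approximation with random advice, but for sufficiently weak advice, and under the Exponential Time Hypothesis (ETH) and a PCP conjecture.\footnote{The lower bounds of~\cite{BEFPX} also assume ETH, of which refutations have since been announced (see the discussion in~\cite{BEFMX}). No result in this paper uses ETH.}

In this paper we answer the question for three broad classes of problems. As in the study of constraint satisfaction, we fix a finite \emph{language} $\Gamma$ of cost functions. Each function takes the positions of a few elements and is piecewise polynomial in the gaps between them. The problem $\Perm(\Gamma)$ asks for an order that minimizes a weighted sum of such costs. Functions that depend only on the relative order of their arguments are \emph{ordering functions}, and give the ordering CSPs of~\cite{GHMRC}. The simplest is the precedence function $\pre(x_1,x_2)=[x_1>x_2]$. Functions of arity two give graph layout problems, in which an edge pays according to its signed length. Formal definitions are in Section~\ref{sec:prelim}.

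One property decides the complexity. A \emph{swap} exchanges two neighbouring elements of the order. A language has \emph{bounded range} if the effects on the cost of two sufficiently distant swaps always add up (see Section~\ref{sec:range}). Our main theorem, proved in Section~\ref{sec:proof}, is the following. Here $n$ is the number of elements and $\delta$ is the probability that a prediction is wrong.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a language that consists of ordering functions, or consists of functions of arity two, or contains $\pre$.
\begin{enumerate}
\item If $\Gamma$ has bounded range, then for every constant $\delta\in(0,1/2)$ there is a polynomial time algorithm that makes $O(n\log n)$ prediction queries and solves $\Perm(\Gamma)$ with high probability.
\item Otherwise, let $\gamma\in(0,1)$ be a constant and let $n^{-1+\gamma}\le\delta(n)\le1/2$ for large $n$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial time algorithm solves $\Perm(\Gamma)$ with probability $n^{-O(1)}$, even if it reads all $\binom n2$ predictions.
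\end{enumerate}
\end{theorem}

When $\delta\le n^{-1-\gamma}$, the predictions simply reveal the optimal order (Proposition~\ref{prop:reveal}). So these classes contain no problem that becomes tractable at, say, accuracy $90\%$. Either every constant advantage over guessing suffices, or the predictor must come close to handing over the solution.

The theorem also shows that the conditions of~\cite{BEFPX} are the right ones. Assuming $\mathrm{NP}\ne\mathrm{RP}$, an ordering CSP is tractable with predictions \emph{if and only if} it is decomposable. A layout problem is tractable if and only if it is the sum of a decomposable problem and a $c$-local one. For example, Minimum $p$-Sum is tractable for $p=1$ and hard for every integer $p\ge2$, and hence Quadratic Assignment is hard. Maximizing the weight of satisfied constraints $a<b<c$ is tractable, while the same problem for $a<b<c<d$ is hard.

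The new content of Theorem~\ref{thm:main} is mainly its second part. The first part is a dynamic program in the style of~\cite{HK,Balas,BM,BEFPX}, arranged so that it only needs to evaluate the objective. In Section~\ref{sec:about} we give an algorithm that reaches beyond bounded range.

\begin{theorem}\label{thm:ptas}
Let $\Gamma$ consist of nonnegative functions of arity two. For all constants $\delta\in(0,1/2)$ and $\eta>0$, there is a polynomial time algorithm that makes $O(n\log n)$ prediction queries and finds a $(1+\eta)$-approximate solution of $\Perm(\Gamma)$ with high probability.
\end{theorem}

We note the limits of these results. The first part of Theorem~\ref{thm:main} holds for every language, but we prove the second only for the three classes named. We do not classify pure feasibility problems (see~\cite{BK} for the setting without predictions) or bottleneck problems such as Bandwidth. Finally, our hard instances have many optimal solutions, and we use the fact that the predictor may refer to any of them. Section~\ref{sec:unique} gives hardness with a unique optimum, under a stronger assumption.

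\section{Background and Overview}\label{sec:prelim}

\subsection{Definitions}

An \emph{order} of an $n$-element set $A$ is a bijection $\sigma:A\to[n]=\{1,\dots,n\}$, where $\sigma(a)$ is the position of $a$. We also write an order as a word. Tuples always have distinct entries, and maps are applied to tuples entry by entry.

\begin{definition}
\emph{Predictions for $\sigma^*$ with error $\delta$} state, for each pair of elements, which one comes first in $\sigma^*$. Each of the $\binom n2$ statements is wrong with probability $\delta$, independently. An algorithm \emph{solves} a problem with probability $p$ if, for every instance and every optimal order $\sigma^*$, given query access to predictions for $\sigma^*$, it returns some optimal order with probability at least $p$.
\end{definition}

In the lower bounds, $\delta(n)$ is rational and computable in polynomial time. These bounds hold a fortiori if each error probability is only required to be at most $\delta$, as in~\cite{BEFPX}. ``With high probability'' means with probability $1-O(1/n)$.

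The \emph{gaps} of a $k$-tuple of integers are the differences $d_1,\dots,d_{k-1}$ between consecutive entries after sorting. Its \emph{$m$-type} consists of the relative order of its entries and the numbers $\min(d_i,m+1)$.

\begin{definition}\label{def:language}
A \emph{cost function} of arity $k$ is a map $f$ from $k$-tuples of integers to $\mathbb Z$ such that, for some $m\ge1$, the restriction of $f$ to each $m$-type is a polynomial in the gaps with rational coefficients. A \emph{language} $\Gamma$ is a finite set of cost functions. An instance of $\Perm(\Gamma)$ consists of a set $A$ and a list of terms $(w,f,t)$, where $w\ge0$ is a rational number written in binary, $f\in\Gamma$, and $t$ is a tuple of elements of $A$. The goal is to minimize
\[
F(\sigma)=\sum_{(w,f,t)}w\,f(\sigma(t)).
\]
\end{definition}

An \emph{expression} over $\Gamma$ is a sum of this form in which negative weights and an additive constant are allowed. The sum of $f(\sigma(t))$ over all tuples $t$ does not depend on $\sigma$. By adding multiples of such sums, we can turn an expression into an instance with the same optimal orders in polynomial time. Our reductions will therefore produce expressions.

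\subsection{Proof Overview}

As in~\cite{BEFPX}, our two algorithms use the predictions only through the following theorem.

\begin{theorem}[\cite{BM}]\label{thm:bm}
For every constant $\delta\in(0,1/2)$ there are a bound $D=O(\log n)$ and a randomized polynomial time algorithm that makes $O(n\log n)$ queries and, with high probability, returns an order $\pi$ with $|\pi(a)-\sigma^*(a)|\le D$ for all $a$.
\end{theorem}

A hardness reduction has to supply almost perfect predictions for a solution that it does not know. We arrange for all the relevant solutions to agree with one known order, except inside some pairs of neighbouring elements. Each such pair stores one bit, and only one prediction depends on that bit.

Formally, fix an order $\sigma_0$ and disjoint pairs $(a_1,b_1),\dots,(a_M,b_M)$ with $\sigma_0(b_i)=\sigma_0(a_i)+1$. We call these pairs \emph{switches} and the other elements \emph{anchors}. For $y\in\{\pm1\}^M$, let $\sigma_y$ be obtained from $\sigma_0$ by exchanging $a_i$ and $b_i$ whenever $y_i=-1$.

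\begin{definition}\label{def:encode}
A language $\Gamma$ \emph{encodes quadratic forms} if there are a constant $C_0\ge1$ and a polynomial time procedure with the following behaviour. Given $\Phi(y)=\sum_{i<j\le M}J_{ij}y_iy_j$ with integer coefficients, it returns an expression $F$ on $n\le C_0M$ elements, an order $\sigma_0$ with $M$ switches, and a polynomial time map $\dec$ from orders to $\{\pm1\}^M$, such that
\[
F(\sigma_y)=\Phi(y)\ \text{ for all }y,\qquad F(\sigma)\ge\Phi(\dec(\sigma))\ \text{ for all }\sigma.
\]
\end{definition}

The hardness proof has two steps. First, we hide each bit of a maximum cut as the sign of an almost balanced sum of many switches. A little noise erases these signs, so the predictions for an optimal solution look like those for a random cut. The plan of encoding a secret so that its leakage can be simulated comes from cryptography~\cite{ISW}.

Second, we show that every language of unbounded range in our three classes encodes quadratic forms. Two interacting swaps give the product $y_iy_j$. The difficulty is to hold the rest of the order in place using only the given function, which may be invariant under reversal or rotation. For ordering functions we use a classification of permutation groups due to Atkinson and Beals~\cite{AB}. For arity two we use the rearrangement inequality.

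\section{Bounded Range}\label{sec:range}

\subsection{The property}

Let $s_i$ be the transposition of the integers $i$ and $i+1$. For $j\ge i+2$ and a cost function $f$, put
\[
\Delta_{ij}f(x)=f(x)-f(s_ix)-f(s_jx)+f(s_is_jx).
\]
For a real-valued function $F$ on orders, and $1\le i$, $i+2\le j<n$, define $\Delta_{ij}F(\sigma)$ by the same formula.

\begin{definition}
Let $c\ge1$. A cost function, or a function on orders, has \emph{range $c$} if $\Delta_{ij}$ of it vanishes identically whenever $j-i>c$. A language has \emph{bounded range} if all its functions have range $c$ for some $c$.
\end{definition}

If all functions in $\Gamma$ have range $c$, then so does the objective of every instance of $\Perm(\Gamma)$. The definition concerns single swaps, but it extends to arbitrary rearrangements.

\begin{lemma}\label{lem:exchange}
Let $F$ have range $c$, and let $uwv$ be an order with $|w|=c-1$. If $u'$ is a rearrangement of $u$ and $v'$ is a rearrangement of $v$, then
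\[
F(uwv)-F(u'wv)=F(uwv')-F(u'wv').
\]
\end{lemma}

\begin{proof}
Suppose first that $u'$ comes from $u$ by one swap $s_i$, and $v'$ from $v$ by one swap $s_j$. Then $i\le|u|-1$ and $j\ge|u|+c$, and the identity is $\Delta_{ij}F=0$. In general, connect $v$ to $v'$ by a sequence of swaps, and then sum along a sequence of swaps from $u$ to $u'$.
\end{proof}

We recall the two conditions of~\cite{BEFPX}. An objective is \emph{$c$-local} if it is a sum of costs of windows of at most $c+1$ consecutive elements. It is \emph{decomposable} if each interval of positions can be given a cost with three properties. The cost depends only on the word inside the interval and on the sets of elements on its two sides. The cost of $[n]$ is the objective. When $[i,j]$ is cut after a position $s$ with $i<s<j$, its cost is the sum of the costs of the two parts and of a term that depends only on the four sets involved.

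\begin{lemma}\label{lem:relation}
A real-valued objective is decomposable if and only if it has range $1$. A real-valued $c$-local objective has range $c+1$.
\end{lemma}

\begin{proof}
Let $F$ be decomposable and $j\ge i+2$. Cut $[n]$ after position $i+1$. The swap $s_i$ changes only the cost of the left part and $s_j$ only that of the right part, so $\Delta_{ij}F=0$.

Conversely, let $F$ have range $1$, and fix one arrangement $\langle S\rangle$ of each $S\subseteq A$. For an order $e_1\cdots e_n$, let $S_p=\{e_1,\dots,e_p\}$ and $z_p=\langle S_p\rangle e_{p+1}\cdots e_n$. By Lemma~\ref{lem:exchange}, $F(z_{p-1})-F(z_p)$ depends only on $S_{p-1}$ and $e_p$. Charge this amount to position $p$, and also charge the constant $F(\langle A\rangle)$ to position $1$. The charges sum to $F(e_1\cdots e_n)$, so we may take the cost of an interval to be its total charge.

Finally, if $j-i>c+1$, no window of $c+1$ positions meets both $\{i,i+1\}$ and $\{j,j+1\}$.
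\end{proof}

Range $1$ is thus the additive analogue of L-decomposability in the statistics of rankings~\cite{CFV}.

\subsection{Examples}

\paragraph{Ordering CSPs.}
The swap $s_i$ changes the relative order of a tuple only if both $i$ and $i+1$ occur in it. So, for an ordering function, $\Delta_{ij}f(x)\ne0$ forces $i,i+1,j,j+1$ to occur in $x$. Moving the two pairs apart, while keeping the relative order of all entries, preserves the value of this difference. Hence an ordering function has either range $1$ or unbounded range, and a finite check tells which. By Lemma~\ref{lem:relation}, the ordering CSPs of bounded range are exactly the decomposable ones.

All ordering functions of arity at most three, such as Betweenness and Cyclic Ordering, have range $1$. That these problems admit dynamic programming over subsets was observed in~\cite{BFKKT}. The function $[x_1<x_2<x_3<x_4]$ has unbounded range, and so does the function that tests whether the chords $\{x_1,x_2\}$ and $\{x_3,x_4\}$ cross.

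\paragraph{Graph layout problems.}
A cost function of arity two has the form $f(x_1,x_2)=\varphi(x_2-x_1)$, where $\varphi(d)=P_+(d)$ and $\varphi(-d)=P_-(d)$ for all $d>m$ and two polynomials $P_\pm$. The difference $\Delta_{ij}f(x)$ vanishes unless $x$ has one entry in $\{i,i+1\}$ and one in $\{j,j+1\}$. In that case it equals
\[
\pm\big(\varphi(d+1)-2\varphi(d)+\varphi(d-1)\big),\qquad d=\pm(j-i).
\]
So $f$ has bounded range if and only if $P_+$ and $P_-$ have degree at most one. Then $\varphi$ is a linear combination of $1$, $[d<0]$, $d$ and $|d|$, which have range $1$, plus a finitely supported function, which gives an $m$-local objective.

The functions $[d<0]$, $|d|$ and $[d=1]$ give Maximum Acyclic Subgraph (in its minimization form), Minimum Linear Arrangement and the path version of TSP. The function $|d|^p$ gives Minimum $p$-Sum~\cite{JM} and has unbounded range for every integer $p\ge2$.

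\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The first part follows from Theorem~\ref{thm:bm} and Lemma~\ref{lem:dp}. The second follows from Lemma~\ref{lem:hide}, together with Lemma~\ref{lem:prec}, \ref{lem:ordering} or~\ref{lem:binary}, according to the class of $\Gamma$.

\subsection{The algorithm}

\begin{lemma}\label{lem:dp}
Let $F$ have range $c$. Suppose that we are given $\pi$ and $D$ such that some optimal order $\sigma^*$ satisfies $|\pi(a)-\sigma^*(a)|\le D$ for all $a$. Then an optimal order can be found with at most $n\,4^D(2D+1)^c$ evaluations of $F$, and polynomial overhead per evaluation.
\end{lemma}

\begin{proof}
Call a word of $p$ distinct elements \emph{admissible} if each of its letters $a$ stands within distance $D$ of position $\pi(a)$, and it contains every $a$ with $\pi(a)\le p-D$. The prefixes of $\sigma^*$ are admissible. The \emph{state} of the word consists of its set of letters and its last $\min(p,c-1)$ letters. Only the elements with $p-D<\pi(a)\le p+D$ are optional, so admissible words of length $p$ have at most $4^D(2D+1)^{c-1}$ states.

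If $z$ and $z'$ have the same state, then by Lemma~\ref{lem:exchange} the difference $F(zv)-F(z'v)$ is the same for all arrangements $v$ of the remaining elements. We can therefore rank the words of one state by completing all of them with the same arbitrary $v$.

Start from the empty word. In round $p$, form all admissible one-letter extensions of the words kept in round $p-1$, and keep a best one for each state. Write $\sigma^*=e_1\cdots e_n$. We claim that round $p$ keeps a word $z$ with the state of $e_1\cdots e_p$ such that $ze_{p+1}\cdots e_n$ is optimal. This holds for $p=0$. If it holds for $p$, then $ze_{p+1}$ is a candidate for the state of $e_1\cdots e_{p+1}$, and the word kept for that state is at least as good under every completion. Round $n$ thus yields an optimal order. Each word has at most $2D+1$ extensions, which gives the bound.
\end{proof}

\subsection{Simulating the predictions}

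Let $\mu_+$ be the law of the vector obtained by drawing $y\in\{\pm1\}^{2r+1}$ uniformly among the vectors with sum $+1$, and then flipping each entry independently with probability $\delta\le1/2$. Define $\mu_-$ in the same way with sum $-1$.

\begin{lemma}\label{lem:tv}
The total variation distance between $\mu_+$ and $\mu_-$ is at most $(r\delta)^{-1/2}$.
\end{lemma}

\begin{proof}
Both laws are invariant under permuting coordinates, so it suffices to compare the numbers of positive entries. In both cases this number is a sum $X+X'+B$ of independent variables, with $X\sim\mathrm{Bin}(r,\delta)$, $X'\sim\mathrm{Bin}(r,1-\delta)$ and $B\in\{0,1\}$. Only the law of $B$ differs. The distance is therefore at most the distance between $X$ and $X+1$, which is $\max_j\Pr[X=j]$ because $X$ is unimodal. For $|\theta|\le\pi$,
\[
|1-\delta+\delta e^{\mathrm i\theta}|^2=1-4\delta(1-\delta)\sin^2(\theta/2)\le e^{-2\delta\theta^2/\pi^2}.
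\]
Fourier inversion now gives $\Pr[X=j]\le\frac1{2\pi}\int_{\mathbb R}e^{-r\delta\theta^2/\pi^2}\,d\theta=\sqrt{\pi/(4r\delta)}$.
\end{proof}

\begin{lemma}\label{lem:hide}
Let $\Gamma$ encode quadratic forms, and let $\gamma$ and $\delta(n)$ be as in the second part of Theorem~\ref{thm:main}. If a polynomial time algorithm solves $\Perm(\Gamma)$ with probability $p=n^{-O(1)}$, then $\mathrm{NP}=\mathrm{RP}$.
\end{lemma}

\begin{proof}
We reduce from unweighted \textsc{MaxCut}~\cite{GJS}. Let $G=(V,E)$ have $N$ vertices, with $N$ large. Put $r=\lceil(3C_0N^3)^{1/\gamma}\rceil$. Give each vertex $v$ its own group of $2r+1$ variables in $\{\pm1\}$, so that there are $M=N(2r+1)$ variables. Let $L_v$ be the sum of the group of $v$, and set
\[
\Phi(y)=\sum_{uv\in E}L_uL_v+N\sum_{v\in V}(L_v^2-1).
\]
Each $L_v$ is odd. Writing $\xi_v$ for its sign, we have
\[
L_uL_v\ \ge\ \xi_u\xi_v-(|L_uL_v|-1)\ \ge\ \xi_u\xi_v-\tfrac12(L_u^2-1)-\tfrac12(L_v^2-1).
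\]
All degrees are below $N$, so $\Phi(y)\ge\sum_{uv\in E}\xi_u\xi_v$. Equality holds on the set $Y_\xi=\{y:L_v=\xi_v\text{ for all }v\}$. Consequently the signs of any minimizer of $\Phi$ form a maximum cut, and if $\xi$ is a maximum cut, then all of $Y_\xi$ minimizes $\Phi$.

Up to an additive constant, $\Phi$ has the form required in Definition~\ref{def:encode}. Let $F,\sigma_0,\dec$ encode it. Then $\sigma_y$ is optimal whenever $y$ minimizes $\Phi$, and $\dec$ maps optimal orders to minimizers of $\Phi$. Since $n\le3C_0Nr$,
\begin{equation}\label{eq:r}
r\delta\ \ge\ r\,n^{\gamma-1}\ \ge\ \frac{r^\gamma}{3C_0N}\ \ge\ N^2.
\end{equation}

Let $\mathcal P_\xi$ be the law of the predictions for $\sigma_y$ when $y$ is uniform in $Y_\xi$. Let $\mathcal Q$ be the average of $\mathcal P_\xi$ over all $\xi\in\{\pm1\}^V$. The reduction samples predictions from $\mathcal Q$, which requires no knowledge of a maximum cut, and runs the algorithm on $F$.

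The predictions for pairs other than switches have the same law for every $y$, and are independent of the rest. The predictions for the switches are independent across the $N$ groups. On the group of $v$ they have law $\mu_{\xi_v}$ under $\mathcal P_\xi$, and law $\mu=(\mu_++\mu_-)/2$ under $\mathcal Q$. We have $|\mu_\pm-\mu|\le\mu$ pointwise, so Lemma~\ref{lem:tv} and~\eqref{eq:r} give
\[
\sum\frac{\mu_\pm^2}{\mu}=1+\sum\frac{(\mu_\pm-\mu)^2}{\mu}\le1+\frac12\sum|\mu_+-\mu_-|\le1+\frac1N .
\]
Multiplying over the groups, $\sum_q\mathcal P_\xi(q)^2/\mathcal Q(q)\le e$, where $q$ ranges over all outcomes of the predictions.

Let $\omega(q)$ be the probability that the algorithm returns an optimal order given $q$, and let $\xi$ be a maximum cut. Then $\mathcal P_\xi$ is a mixture of laws of predictions for optimal orders. By Cauchy--Schwarz and $\omega^2\le\omega$,
\[
p^2\le\Big(\sum_q\mathcal P_\xi(q)\,\omega(q)\Big)^2\le e\sum_q\mathcal Q(q)\,\omega(q).
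\]
So one run finds a maximum cut with probability at least $p^2/e$, up to the exponentially small error of sampling with fair coins. Repeating polynomially many times and keeping the best cut puts the decision version of \textsc{MaxCut} in $\mathrm{RP}$.
\end{proof}

\subsection{Products of switches}

Fix $\sigma_0$ and its switches, numbered from left to right. Let $p_i=\sigma_0(a_i)$, and let $\tau_i$ be the transposition of the \emph{elements} $a_i$ and $b_i$. For $i<j$, a tuple $t$ of elements is a \emph{link} between switches $i$ and $j$ if it meets no other switch and $\kappa=\Delta_{p_ip_j}f(\sigma_0(t))$ is nonzero. A link defines the expression
\[
h_{ij}(\sigma)=\frac1\kappa\Big(f(\sigma(t))-f(\sigma(\tau_it))-f(\sigma(\tau_jt))+f(\sigma(\tau_i\tau_jt))\Big).
\]
We have $h_{ij}(\sigma_0)=1$. Flipping switch $i$ or $j$ changes the sign of $h_{ij}$, and flipping another switch has no effect. Hence $h_{ij}(\sigma_y)=y_iy_j$.

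\begin{lemma}\label{lem:frame}
Suppose that for every $M$ one can construct, in time polynomial in $M$, an order $\sigma_0$ of $O(M)$ elements with $M$ switches, a link between every two switches, a polynomial time map $\dec$, and an expression $g$ with nonnegative integer values, such that:
\begin{itemize}
\item $g(\sigma_y)=0$ for all $y$;
\item if $g(\sigma)=0$, then $h_{ij}(\sigma)=\dec(\sigma)_i\,\dec(\sigma)_j$ for all $i<j$.
\end{itemize}
Then $\Gamma$ encodes quadratic forms.
\end{lemma}

\begin{proof}
Let $H=4\max|f(x)|$, the maximum being over tuples from $[n]$. Then $|h_{ij}|\le H$. Take
\[
F=\sum_{i<j}J_{ij}h_{ij}+(H+1)\Big(\sum_{i<j}|J_{ij}|\Big)g.
\]
Clearly $F(\sigma_y)=\Phi(y)$. If $g(\sigma)=0$, then $F(\sigma)=\Phi(\dec(\sigma))$. Otherwise $F(\sigma)\ge\sum_{i<j}|J_{ij}|\ge\Phi(\dec(\sigma))$.
\end{proof}

The next lemma provides links for an arbitrary cost function.

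\begin{lemma}\label{lem:links}
Let $f$ have unbounded range. There is a constant $K$ such that, in any order and any interval $W$ of $\ell=(M+1)(K+2)$ positions, one can find in polynomial time $M$ switches and links between every two of them, all lying inside $W$.
\end{lemma}

\begin{proof}
Let $k$ and $m$ be as in Definition~\ref{def:language}. Choose $x,p,q$ with $\Delta_{pq}f(x)\ne0$ and $q-p\ge(k+1)m+2$. Some interval $I$ of $m$ integers strictly between $p+1$ and $q$ contains no entry of $x$. For an integer $z\ge0$, obtain $x^z$ by adding $z$ to the entries to the right of $I$.

Each of the four tuples in $\Delta_{p,q+z}f(x^z)$ has an $m$-type that does not depend on $z$, and its gaps are affine functions of $z$. This difference is therefore a polynomial in $z$. It is nonzero at $z=0$, and so for all large $z$. Since $f$ is invariant under translation, there is a constant $K$ with the following property: whenever $q'-p'\ge K$, some tuple $x'$ with every entry within distance $K$ of $p'$ or $q'$ has $\Delta_{p'q'}f(x')\ne0$.

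Put the switches at $p_i=\min W-1+i(K+2)$. The positions within distance $K$ of $p_i$ lie in $W$ and meet no other switch. Taking $(p',q')=(p_i,p_j)$, the elements at the positions $x'$ form a link.
\end{proof}

\begin{lemma}\label{lem:prec}
If $f$ has unbounded range, then $\{f,\pre\}$ encodes quadratic forms.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:links} with $W=[n]$. Let $g(\sigma)$ be the number of pairs, other than switches, that $\sigma$ and $\sigma_0$ order differently. This is a sum of $\pre$ terms, and it vanishes exactly on the orders $\sigma_y$. Let $\dec$ read the relative order of each switch, and apply Lemma~\ref{lem:frame}.
\end{proof}

In the other two classes, $g$ has to be built from $f$ itself.

\subsection{Ordering functions}

A \emph{pattern} of a permutation is the permutation given by the relative order of one of its subsequences. Let $Z_n$ be the group of cyclic shifts of $[n]$. Let $S_n^{\alpha,\beta}$ be the group that permutes the first $\alpha$ positions among themselves, permutes the last $\beta$ among themselves, and fixes the others. Let $\mathrm{rev}$ be the map $p\mapsto n+1-p$.

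\begin{theorem}[\cite{AB}, as stated in {\cite[Theorem 3.1]{Leh}}]\label{thm:ab}
Let $G_n\le S_n$, $n\ge1$, be groups whose union is closed under taking patterns. For all large $n$, the sequence $G_n$ coincides with one of the sequences
\[
S_n,\qquad Z_n,\qquad\langle Z_n,\mathrm{rev}\rangle,\qquad S_n^{\alpha,\beta},\qquad\langle S_n^{\alpha,\alpha},\mathrm{rev}\rangle,
\]
where $\alpha,\beta\ge1$ are constants.
\end{theorem}

\begin{lemma}\label{lem:ordering}
If $f$ is an ordering function of unbounded range, then $\{f\}$ encodes quadratic forms.
\end{lemma}

\begin{proof}
Let $k$ be the arity of $f$. Call two orders $\sigma,\sigma'$ of the same set \emph{equivalent} if $f(\sigma(t))=f(\sigma'(t))$ for all tuples $t$. For a set of size $n$ this means that $\sigma\circ\sigma'^{-1}$ lies in
\[
G_n=\{\nu\in S_n: f(\nu(x))=f(x)\text{ for all tuples $x$ from }[n]\}.
\]
Each $G_n$ is a group. Their union is closed under patterns because $f$ depends only on relative order. As $f$ is not constant, $G_n\ne S_n$ for $n\ge k$. So one of the last four alternatives of Theorem~\ref{thm:ab} holds for all $n\ge n_0$. Put $\beta=\alpha$ in the last alternative and $\alpha=\beta=0$ in the two cyclic ones, and let $K=n_0+k+\alpha+\beta+2$.

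\emph{Construction.} The order $\sigma_0$ is a concatenation of blocks $U_1,\dots,U_M$. Block $U_i$ consists of $K$ anchors, then $a_i,b_i$, then $K$ more anchors. Fix $i<j$ and put $X=U_i\cup U_j$.

Take a tuple $x$ with $\Delta_{pq}f(x)\ne0$. As noted in Section~\ref{sec:range}, it contains $p,p+1,q,q+1$. Choose a tuple from $X$ whose relative order under $\sigma_0$ is that of $x$, with $a_i,b_i,a_j,b_j$ in these four roles and anchors in the others. This tuple is a link.

A \emph{transversal} is one of the four sets obtained from $X$ by deleting one element of each of its two switches. Define
\[
g_{ij}(\sigma)=\sum_{T\text{ transversal}}\ \sum_{t\text{ from }T}\big(f(\sigma(t))-f(\sigma_0(t))\big)^2,\qquad g=\sum_{i<j}g_{ij}.
\]
Since $f$ is an ordering function, $\sum_{t\text{ from }T}f(\sigma(t))^2$ does not depend on $\sigma$. Expanding the squares thus shows that $g$ is an expression. Its values are nonnegative integers. Every $\sigma_y$ orders each transversal as $\sigma_0$ does, so $g(\sigma_y)=0$.

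Let $\dec(\sigma)_i=1$ if $\sigma$ and $\sigma_0$ induce equivalent orders on $U_i$, and $\dec(\sigma)_i=-1$ otherwise. In all four alternatives, $G_{2K+2}$ does not contain the transposition of $K+1$ and $K+2$. Hence $\dec(\sigma_y)=y$.

\emph{Zeros of $g$.} Suppose that $g_{ij}(\sigma)=0$, and let $\rho$ be the order that $\sigma$ induces on $X$. We claim that $\rho$ is equivalent to the order induced by some $\sigma_y$.

On each transversal, $\rho$ is equivalent to $\sigma_0$. So it is obtained from $\sigma_0$ by a cyclic shift, or by rearranging the two ends, and then possibly reversing. All four transversals contain all anchors of $X$. Three anchors that are not among the first $\alpha$ or the last $\beta$ determine whether a reversal took place. So either all four transversals are reversed or none is. In the former case $\mathrm{rev}\in G_{|X|}$, and we replace $\rho$ by its reversal.

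In the cyclic alternatives, shift $\rho$ cyclically until the first anchor of $X$ comes first. Each transversal then has the same cyclic order and the same first element as in $\sigma_0$, so it is ordered as in $\sigma_0$. Any two elements of $X$ that do not form a switch lie in a common transversal. Thus $\rho$ is now induced by some $\sigma_y$.

In the other alternatives, the same observation shows that two elements of $X$ are ordered as in $\sigma_0$ unless they form a switch, or are both among the first $\alpha$ anchors, or are both among the last $\beta$. Sorting the two ends is an element of $G_{|X|}$ and yields an order induced by some $\sigma_y$. This proves the claim.

The values $h_{ij}(\sigma)$, $\dec(\sigma)_i$ and $\dec(\sigma)_j$ depend only on the equivalence class of $\rho$. By the claim they equal $y_iy_j$, $y_i$ and $y_j$. So Lemma~\ref{lem:frame} applies.
\end{proof}

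\subsection{Functions of arity two}

\begin{lemma}\label{lem:binary}
If $f$ has arity two and unbounded range, then $\{f\}$ encodes quadratic forms.
\end{lemma}

\begin{proof}
Let $\varphi,P_+,P_-$ be as in Section~\ref{sec:range}. There are two cases.
\begin{itemize}
\item \emph{Odd case:} $P_+\ne P_-$. Let $\chi(d)=\pm(\varphi(d)-\varphi(-d))$. Choose the sign and a constant $C\ge1$ so that $\chi(d)>0$ for $d\ge C$.
\item \emph{Even case:} $P_+=P_-$. This polynomial has degree at least two. Let $\chi(d)=\pm(\varphi(d)+\varphi(-d))$. Choose the sign and $C\ge1$ so that $\chi$ is strictly increasing for $d\ge C$.
\end{itemize}
Every expression in $\chi$ is an expression in $f$. In the even case $\chi$ has unbounded range, and we replace $f$ by $\chi$. All expressions in that case are then invariant under reversal of the order.

Let $\ell$ be as in Lemma~\ref{lem:links}, and let $n=4\Lambda\ell$ for a large integer constant $\Lambda$.

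\emph{A function of one position.} Define $\psi(p)=\sum_{q\in[n]\setminus\{p\}}\chi(q-p)$. For each element $u$,
\[
\psi(\sigma(u))=\sum_{v\ne u}\chi(\sigma(v)-\sigma(u))
\]
is an expression. Moreover, $\psi(p)-\psi(p+1)=\chi(n-p)-\chi(-p)$. In the odd case $\psi$ is therefore strictly decreasing on $[C+1,n-C]$. In the even case it is strictly decreasing on $[C+1,n/2]$ and satisfies $\psi(n+1-p)=\psi(p)$.

Take $2C+1$ disjoint intervals of $\ell$ positions in $[C+1,n/4]$. The real intervals spanned by their $\psi$-values are disjoint. So for one of them, say $W$, the real interval $[\min_W\psi,\max_W\psi]$ contains none of the values of $\psi$ at the $2C$ positions outside $[C+1,n-C]$. The positions with a value in this real interval are then exactly those of $W$ in the odd case, and those of $W\cup\overline W$ in the even case, where $\overline W=\mathrm{rev}(W)$.

Fix any $\sigma_0$, place switches and links in $W$ by Lemma~\ref{lem:links}, and let $Z=\sigma_0^{-1}(W)$.

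\emph{Fixing positions up to reflection.} Define $\lambda(p)=\psi(p_i)$ if $\psi(p)=\psi(p_i+1)$ for some $i$, and $\lambda(p)=\psi(p)$ otherwise. No value of $\psi$ lies strictly between $\psi(p_i+1)$ and $\psi(p_i)$, so $\lambda(p)$ is a nondecreasing function of $\psi(p)$. Put
\[
g_1(\sigma)=\sum_u\lambda(\sigma_0(u))\,\big(\psi(\sigma_0(u))-\psi(\sigma(u))\big).
\]
This expression is integer valued, and it is nonnegative by the rearrangement inequality. It vanishes on every $\sigma_y$, since the two elements of a switch have the same coefficient.

Suppose that $g_1(\sigma)=0$. If $\lambda(\sigma_0(u))<\lambda(\sigma_0(v))$, then $\psi(\sigma(u))\le\psi(\sigma(v))$, since otherwise exchanging $u$ and $v$ would make $g_1$ negative. So the functions $\lambda\circ\sigma_0$ and $\lambda\circ\sigma$ can be sorted simultaneously. They have the same multiset of values, and are therefore equal. It follows that every element of $Z$ stands at its position in $\sigma_0$ or at that of its switch partner, or, in the even case, at the mirror image of one of these positions.

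In the odd case, $\sigma$ thus agrees on $Z$ with some $\sigma_y$, and we take $g=g_1$.

\emph{Making the reflections consistent.} In the even case, put
\[
g_2(\sigma)=\sum_{\{u,v\}\subseteq Z}\big(\chi(\sigma(v)-\sigma(u))-\chi(\sigma_0(v)-\sigma_0(u))\big).
\]
This depends only on the set $\sigma(Z)$, and vanishes when that set is $W$ or $\overline W$. We show that it is positive for every other $\ell$-subset of $W\cup\overline W$.

Let $R=\max_{1\le d\le\ell}|\chi(d)|$. For large $d$, $\chi(d)$ is a polynomial of positive degree with positive leading coefficient. So for a large enough $\Lambda$, independent of $\ell$, we have $\chi(n/2)>2R$. By symmetry, assume that $s$ elements of $Z$ stand in $\overline W$, with $1\le s\le\ell/2$. Move them to the $s$ positions of $W$ not used by $Z$. Each of the $s(\ell-s)$ pairs that was split between $W$ and $\overline W$ had length more than $n/2$, so its term drops by at least $\chi(n/2)-R$. Each of the $\binom s2\le s(\ell-s)/2$ pairs of moved elements gains at most $2R$. After the move $g_2$ is zero, so before it
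\[
g_2\ \ge\ s(\ell-s)\big(\chi(n/2)-2R\big)\ >\ 0.
\]

Let $g=Bg_1+g_2$, where $B=1+\ell^2\max_{1\le d\le n}|\chi(d)|$ exceeds $\max|g_2|$. Then $g$ has nonnegative integer values and vanishes on every $\sigma_y$. If $g(\sigma)=0$, then $\sigma$ or its reversal agrees on $Z$ with some $\sigma_y$.

In both cases, let $\dec(\sigma)$ be this $y$ when $g(\sigma)=0$, and arbitrary otherwise. The $h_{ij}$ depend only on the positions of the elements of $Z$, and are invariant under reversal in the even case. So Lemma~\ref{lem:frame} applies.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{About problems of unbounded range}\label{sec:about}

We add three results on the hard side of the dichotomy. The exponent in the error probability is best possible, hardness can persist when the optimum is unique, and layout problems can still be approximated arbitrarily well.

\subsection{The error exponent is optimal}

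\begin{proposition}\label{prop:reveal}
If $\delta\le n^{-1-\gamma}$ for a constant $\gamma>0$, then $\sigma^*$ can be recovered from the predictions in polynomial time with probability $1-o(1)$.
\end{proposition}

\begin{proof}
Let $s=\lceil2/\gamma\rceil$. The probability that some element occurs in $s$ or more wrong predictions is at most $n(n\delta)^s\le1/n$. The probability that some pair at distance at most $4s$ in $\sigma^*$ is predicted wrongly is at most $4sn\delta=o(1)$. Suppose that neither event occurs.

Let the score of $a$ be one plus the number of elements predicted to precede it. It differs from $\sigma^*(a)$ by less than $s$. If two scores differ by at least $2s$, they give the true order of the pair. Otherwise the pair is at distance less than $4s$, and its own prediction is correct.
\end{proof}

\subsection{Instances with a unique optimum}\label{sec:unique}

\begin{proposition}
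Let $\Gamma$ contain $\pre$ and have unbounded range, and let $\delta\in(0,1/2)$ be constant. Suppose that a polynomial time algorithm solves, with probability $1/2$, the instances of $\Perm(\Gamma)$ that have a unique optimal order. Then $k$-\textsc{Clique} on $M$ vertices has a randomized algorithm with running time $\delta^{-k}M^{O(1)}$. In particular, every problem in $\mathrm W[1]$ then has a randomized fixed-parameter algorithm.
\end{proposition}

\begin{proof}
Given a graph $([M],E)$, put $z_i=(1-y_i)/2$ and
\[
\Psi=2^{M+1}\Big(\big(\textstyle\sum_iz_i-k\big)^2+\sum_{i<j,\ ij\notin E}z_iz_j\Big)+\sum_{i=1}^M2^iz_i .
\]
The values of $\Psi$ are distinct modulo $2^{M+1}$, so it has a unique minimizer. If the graph has a $k$-clique, the minimizer $z$ is the indicator of one.

Use the construction of Lemma~\ref{lem:prec}. On the orders $\sigma_y$, the product $y_iy_j$ is given by $h_{ij}$, and $y_i$ is given by $1-2\,\pre(\sigma(a_i),\sigma(b_i))$. The penalty $g$ vanishes only on these orders. Adding a large multiple of $g$ therefore gives an instance whose unique optimum $\sigma^*$ corresponds to the minimizer of $\Psi$.

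Run the algorithm on predictions for $\sigma_0$. If a $k$-clique exists, then $\sigma^*$ and $\sigma_0$ disagree on exactly $k$ pairs. So every outcome of the predictions is at least $\delta^k$ times as likely for $\sigma_0$ as for $\sigma^*$. One run finds a $k$-clique with probability at least $\delta^k/2$, and $O(\delta^{-k})$ runs suffice.
\end{proof}

\subsection{An approximation scheme for layout problems}

We now prove Theorem~\ref{thm:ptas}. The recursion on dyadic intervals follows~\cite{BM,BEFPX}. The additional ingredient is to remember, up to a small \emph{relative} error, how far each element is from the two ends of its interval. This costs only a constant number of bits per element on average, and is needed for only $O(\log n)$ elements.

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
Assume $\eta\le1$ and put $\zeta=\eta/3$. There is an integer constant $b\ge1$ such that, for every $\varphi$ in $\Gamma$ and all nonzero integers $d,d'$,
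\begin{equation}\label{eq:smooth}
|d'-d|\le2^{-b}|d|\quad\Longrightarrow\quad|\varphi(d')-\varphi(d)|\le\zeta\,\varphi(d).
\end{equation}
Indeed, if $|d|<2^b$ then $d'=d$. Otherwise, for large $b$, both values come from the same polynomial $P_\pm$. Either that polynomial is zero, or the ratio of the two values tends to $1$ uniformly as $b\to\infty$.

Obtain $\pi$ and an integer $D\ge1$ from Theorem~\ref{thm:bm}, and assume that its guarantee holds. An element $u$ is \emph{allowed} at position $p$ if $|p-\pi(u)|\le D$. Make $n$ a power of two by appending dummy elements to both $\pi$ and $\sigma^*$. Each dummy occurs in no term and is allowed only at its own position. Let $T$ be the least power of two with $T\ge2^bD$.

\emph{Signatures.} The \emph{label} of an integer $e\ge0$ is $\infty$ if $e\ge T$. Otherwise it is $e$ with all but its $b+1$ leading binary digits set to zero.

A \emph{filling} of a dyadic interval $I\subseteq[n]$ places distinct allowed elements on all positions of $I$, and uses every $u$ with $[\pi(u)-D,\pi(u)+D]\subseteq I$. The restriction of $\sigma^*$ to $I$ is a filling. An element at position $p$ has left offset $p-\min I$ and right offset $\max I-p$. The \emph{signature} of a filling lists the elements used and the labels of their two offsets.

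We count the signatures of $I$. At most $4D$ elements are optional, so there are at most $2^{4D}$ sets of elements. For $0\le h\le\log_2T$, let $E_h$ be the set of elements with left offset below $2^h$. The largest of these sets is contained in a known set of at most $T+2D\le3T$ elements. Given $E_h$, there are at most $2^{2^h}$ choices for $E_{h-1}$. So there are at most $2^{5T}$ chains $(E_h)$. The chain determines the binary length of each left offset below $T$, which leaves at most $2^b$ labels for each of at most $T$ elements. The same holds on the right. The number of signatures is thus at most
\[
2^{4D+2(b+5)T}=n^{O(1)}.
\]

The signature of a filling of $I$ is determined by the signatures of its two halves. To see this, let the halves have size $2^h$. Left offsets in the left half do not change, and a left offset $e<2^h$ in the right half becomes $2^h+e$. If $2^h\ge T$, the new label is $\infty$. Otherwise $2^h+e<T$, and the new label needs only the digits of $e$ of weight at least $2^{h-b}$, all of which the label of $e$ retains. Right offsets are symmetric.

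\emph{Estimated cost.} Estimate an offset $e$ of an element $u$ by its label if the label is finite. Otherwise estimate it by $\pi(u)-\min I$ for a left offset, and by $\max I-\pi(u)$ for a right offset. The error is at most $2^{-b}e$ in both cases, because $D\le2^{-b}T$.

For a term on two elements, consider the smallest dyadic interval that contains both. Their distance equals $1$, plus the right offset of one of them in the left half, plus the left offset of the other in the right half. Replacing the two offsets by their estimates gives an estimate $d'$ of the signed distance $d$, with $|d'-d|\le2^{-b}|d|$. The \emph{estimated cost} $\widetilde F$ of a filling is the sum of $w\,\varphi(d')$ over the terms with both elements in the filling. By~\eqref{eq:smooth} and the nonnegativity of the weights, every filling $\sigma$ of $[n]$ satisfies
\[
(1-\zeta)F(\sigma)\le\widetilde F(\sigma)\le(1+\zeta)F(\sigma).
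\]
The estimated cost of a filling is the sum of the estimated costs of its halves and of a quantity determined by their signatures.

\emph{Dynamic program.} For single positions, store all fillings. For a larger dyadic interval, concatenate all pairs of stored fillings of its halves. Discard the results that are not fillings, and store one of least estimated cost for each signature. This takes polynomial time. By induction, for every $I$ the table holds a filling with the signature of the restriction of $\sigma^*$ to $I$, and with no larger estimated cost. The stored filling $\sigma$ of $[n]$ with least estimated cost therefore satisfies
\[
F(\sigma)\le\frac{\widetilde F(\sigma^*)}{1-\zeta}\le\frac{1+\zeta}{1-\zeta}\,F(\sigma^*)\le(1+\eta)F(\sigma^*).
\]
The dummies occupy the last positions of $\sigma$, and deleting them gives the required order.
\end{proof}

\end{document}
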